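# Exact Conic Reformulations in Disjoint Bilinear Optimization: The Exceptional Role of Polytopes and Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when disjoint bilinear optimization over two given compact convex sets has an exact conic reformulation. By this we mean a single relaxation, built from finitely many linear, second-order, semidefinite and exponential cone constraints, that gives the true optimal value for every bilinear objective, linear terms included. Such a reformulation is known for a polytope paired with a conic representable set, and for two ellipsoids. We prove converses. If both sets have analytic boundaries and dimension at least 12, an exact reformulation forces one of them to be an ellipsoid. At generic boundary points, the other must agree with a quadric to third order along a tangent subspace of codimension at most 30. A version for nonsmooth sets is stated in terms of extreme points. For an $\ell_p$-ball and an $\ell_q$-ball of dimensions at least 14, an exact reformulation exists if and only if one ball is a polytope or $p=q=2$. In every dimension, polytopes are the only sets that have an exact reformulation with every conic representable partner.

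*Key words:* bilinear optimization, reformulation-linearization technique, decision rules, semidefinite representation, exponential cone.

## 1. Introduction

Let $\mathcal X\subset\mathbb R^{n_x}$ and $\mathcal Y\subset\mathbb R^{n_y}$ be nonempty compact convex sets. We consider the disjoint bilinear problem

$$\min_{x\in\mathcal X,\ y\in\mathcal Y}\ (1,x)^\top Q\,(1,y),\tag{BO}$$

where the constant coordinates allow for linear terms. Its optimal value is the minimum of $\langle Q,\cdot\rangle$ over

$$\mathcal S(\mathcal X,\mathcal Y)=\operatorname{conv}\{(1,x)(1,y)^\top\mid x\in\mathcal X,\ y\in\mathcal Y\}.$$

Reformulation-linearization techniques (RLT) approximate this set from outside. Two exact descriptions are well known. If $\mathcal X$ is a polytope, then $\mathcal S(\mathcal X,\mathcal Y)$ is the convex hull of finitely many copies of $\mathcal Y$. If both sets are ellipsoids, it has a semidefinite description (Hildebrand 2011), which Burer and Anstreicher (2026) use to solve (BO).

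Zhen et al. (2022) treat (BO) as a two-stage robust problem. For polyhedral $\mathcal Y$, they show that linear decision rules give the same bound as an RLT based on perspective functions, and that Fourier-Motzkin elimination closes the gap in finitely many steps. For two general non-polyhedral sets they obtain only relaxations. They suggest lifted sets and richer decision rules as ways to strengthen RLT. This raises the question whether any such strengthening can be exact when both sets are curved.

Most earlier answers concern a particular method. Linear decision rules are exact for all objectives only if one set is a simplex (Aubrun et al. 2021, Leclère 2026). The extendibility hierarchy converges at an explicit rate (Zeiss et al. 2026), but stops at a level independent of the partner only for products of simplices (Aubrun et al. 2022). The finite hierarchies of Tawarmalani (2024) require one set to be a polytope. Velasco (2012) shows that $\mathcal S(\mathcal X,\mathcal Y)$ need not be a spectrahedron when both sets are.

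Scheiderer (2018) found the first convex semialgebraic sets with no semidefinite description, even with auxiliary variables. Fawzi (2021) applied this method to (BO) over two sets of complex density matrices. These proofs magnify the problem near a generic point and find a nonnegative polynomial that is not a sum of squares. That procedure alone cannot distinguish smooth bodies from ellipsoids, because every positively curved boundary becomes a paraboloid under magnification. We magnify at two different rates, which retains the third derivatives of the boundaries.

We prove the following results. The first three allow exponential cones as well as semidefinite cones.

1. If the extreme points of each set contain an analytic patch of dimension at least 11 that is not part of a quadric (Definition 2), then (BO) has no exact conic reformulation. For bodies with analytic boundaries and dimensions at least 12, one body must therefore be an ellipsoid. For such a body paired with itself, this condition is necessary and sufficient.

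2. If an exact reformulation exists and one set has any patch of dimension at least 11, then the cubic terms of the other set generically vanish on subspaces of codimension at most 30. We also classify all pairs of $\ell_p$-balls of dimensions at least 14.

3. There is a single spectrahedron whose pairing with $\mathcal X$ has an exact conic reformulation if and only if $\mathcal X$ is a polytope.

4. An exact second-order cone reformulation exists only if one set is a polytope. This is a short consequence of a theorem of Averkov (2019).

In §2 we relate exact reformulations to sums of squares. In §3 we derive a local obstruction and the geometric facts needed to apply it. The main theorems are proved in §4, and §5 describes the cases that remain open.

**Notations and definitions.** We write $|\cdot|$ for the Euclidean norm, $\operatorname{ext}\mathcal X$ for the set of extreme points, and $\mathcal T^*$ for the dual cone of a set $\mathcal T$. Analytic means real analytic. The objective functions of (BO) are called *biaffine*. The exponential cone is $\operatorname{cl}\{(r,r\tau,z)\mid r>0,\ z\ge re^\tau\}$.

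**Definition 1 (Representable Set).** A set is *representable* if it equals $\pi(\mathcal K\cap\mathcal L)$, where $\pi$ is linear, $\mathcal L$ is an affine subspace, and $\mathcal K$ is a finite product of positive semidefinite and exponential cones. Problem (BO) has an *exact conic reformulation* if $\mathcal S(\mathcal X,\mathcal Y)$ is representable.

This class covers linear, second-order cone, power cone and relative entropy constraints. No bound on the size is imposed.

**Definition 2 (Patch).** A *patch* of $\mathcal X$ is a nonempty connected analytic submanifold that is a relatively open subset of $\operatorname{ext}\mathcal X$. A patch of dimension $d$ is *quadric* if it lies on a quadric hypersurface in an affine subspace of dimension $d+1$.

## 2. Bilinear problems and conic representations

### 2.1. Exact relaxations and exact decision rules

Let $\mathcal N$ be the cone of matrices $Q$ for which (BO) has a nonnegative optimal value. The following duality argument is standard.

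**Proposition 1.** *The following statements are equivalent.*

*(a) $\mathcal S(\mathcal X,\mathcal Y)$ is representable.*

*(b) There is a representable set over which the infimum of $\langle Q,\cdot\rangle$ is the optimal value of (BO) for every $Q$.*

*(c) There is a representable set whose closure is $\mathcal N$.*

*Proof.* Let $\mathcal T=\pi(\mathcal K\cap\mathcal L)$ be nonempty. Faces of semidefinite cones are isomorphic to semidefinite cones, and proper faces of the exponential cone are isomorphic to orthants. After passing to the smallest face of $\mathcal K$ that contains $\mathcal K\cap\mathcal L$, we may therefore assume that $\mathcal L$ meets the interior of $\mathcal K$. By conic duality, $Q\in\mathcal T^*$ if and only if

$$\langle Q,\pi(\xi)\rangle=c+\langle B,\xi\rangle\quad\forall\xi\in\mathcal L,\qquad\text{for some }c\ge0,\ B\in\mathcal K^*.\tag{1}$$

Since $\mathcal K^*$ is linearly isomorphic to $\mathcal K$, the cone $\mathcal T^*$ is representable.

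Clearly (a) implies (b). The set in (b) has dual cone $\mathcal N$, which gives (c). The dual cone of the set in (c) is the cone generated by $\mathcal S(\mathcal X,\mathcal Y)$. Fixing its upper left entry to 1 gives (a). □

**Remark 1.** Statement (b) covers RLT and moment relaxations of any fixed order, applied to any representable lifting of the two sets. Statement (c) covers every class of decision rules for which a lower bound is certified by a conic system that is linear in $Q$, the bound, and the auxiliary variables. Thus, if (a) fails, each such method has a gap for some $Q$.

### 2.2. Sums of squares

We use standard facts about sets and functions definable in the real exponential field (Wilkie 1996, van den Dries and Miller 1994, van den Dries 1998):

- A definable family of nonempty sets has a definable selection.
- A definable function on an open set is analytic on a dense open subset.
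- An infinite definable set has a relatively open subset that is an analytic manifold of positive dimension.

If $\mathcal S(\mathcal X,\mathcal Y)$ is representable, then it is definable, and so are $\mathcal X$, $\mathcal Y$ and their sets of extreme points.

For semidefinite cones, the next lemma is the factorization argument of Gouveia et al. (2013) and Fawzi (2021). Exponential cones introduce a factor that tends to 1 near a base point.

**Lemma 1.** *Suppose that $\mathcal S(\mathcal X,\mathcal Y)$ is representable, and let $Z$ and $Z'$ be patches of $\mathcal X$ and $\mathcal Y$. There are vector-valued functions $h$ and $\tau$ on $Z\times Z'$, analytic on a dense open subset $\Omega$, with the following property. For every $o\in\Omega$ and every biaffine $\beta$ that is nonnegative on $\mathcal X\times\mathcal Y$, there is a matrix $G\succeq0$ such that*

$$e^{-\delta}\,h^\top Gh\ \le\ \beta\ \le\ e^{\delta}\,h^\top Gh\quad\text{on }Z\times Z',\qquad\text{where }\delta=\|\tau-\tau(o)\|_\infty.$$

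*Proof.* Take a strictly feasible representation. Select $\xi(x,y)\in\mathcal K\cap\mathcal L$ definably, with $\pi(\xi(x,y))=(1,x)(1,y)^\top$. By (1), $\beta=c+\langle B,\xi(x,y)\rangle$. We include the constant 1 in $h$ and treat the factors of $\mathcal K$ separately.

A semidefinite block $A(x,y)$ contributes $\|B^{1/2}A(x,y)^{1/2}\|_F^2$. We include the entries of $A^{1/2}$ in $h$.

An exponential block can be written as $r(1,\tau,e^\tau)+(0,-r',r'')$, with definable functions $r,r',r''\ge0$ and $\tau$. We include $\sqrt r$, $\tau\sqrt r$, $\sqrt{r'}$ and $\sqrt{r''}$ in $h$. The block contributes nonnegative multiples of $r'$ and $r''$, together with $r\,b(\tau)$, where $b(\tau)=b_0+b_1\tau+b_2e^\tau$ is nonnegative on $\mathbb R$.

If $b_1=0$, then $b_0,b_2\ge0$, so $b(\tau)$ is within a factor $e^{\pm\delta}$ of the constant $b(\tau(o))$. Otherwise $b_1<0<b_2$, and $b$ has a minimizer $\tau_0$. Taylor's formula gives

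$$b(\tau)=b(\tau_0)+b_2(\tau-\tau_0)^2\int_0^1(1-\alpha)e^{\tau_0+\alpha(\tau-\tau_0)}\,d\alpha.$$

Replacing $\tau$ by $\tau(o)$ inside the integral changes it by a factor between $e^{-\delta}$ and $e^\delta$. After this replacement, $r\,b(\tau)$ is a sum of two squares from the span of $h$.

Collect the functions $\tau$ of all exponential blocks in one vector. The functions $h$ and $\tau$ are definable and independent of $\beta$, so they are analytic on a common dense open subset of $Z\times Z'$. □

We also need an elementary closedness property.

**Lemma 2.** *Let vector-valued functions $h^t$ converge pointwise to $h$, whose components are linearly independent. If $G_t\succeq0$ and $(h^t)^\top G_th^t$ converges pointwise, then its limit equals $h^\top Gh$ for some $G\succeq0$.*

*Proof.* Choose points $z_i$ such that the vectors $h(z_i)$ form a basis. The matrices $\sum_ih^t(z_i)h^t(z_i)^\top$ converge to a positive definite matrix, and their inner products with $G_t$ converge. Hence $G_t$ is eventually bounded, and we can take a limit point. □

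## 3. A local obstruction to exactness

In §3.1 we give a local condition that excludes an exact reformulation. In §3.2 we study the cubic terms from which this condition will be verified.

### 3.1. Obstructed points

Let $o$ be a point in a product of patches. Choose analytic coordinates $(w,\zeta)$ centered at $o$, with $w\in\mathbb R^3$, and write $s=w_1$. We give $w$ weight 1 and $\zeta$ weight 2, and set $\rho=|w|+|\zeta|^{1/2}$. We also fix an analytic function $\theta$ with $\theta(o)=1$.

A biaffine function $\beta$ *generates* a polynomial $g_j$, homogeneous of weighted degree $j$, if

$$\beta/\theta=g_j+O(\rho^{j+1}).$$

A polynomial $g=g_0+\dots+g_4$ is *available* if each homogeneous part $g_j$ is generated by some biaffine function. The available polynomials form a linear space. Let

$$\mathcal E=\operatorname{span}\{1,\ w_i,\ w_iw_j,\ w_i|w|^2,\ |w|^4\}.$$

**Definition 3 (Obstructed Point).** The point $o$ is *obstructed* if the coordinates and $\theta$ can be chosen so that the following conditions hold.

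(A1) Every element of $\mathcal E$ is available, and $|w|^4$ is generated by a biaffine function $\omega$ that is nonnegative on $\mathcal X\times\mathcal Y$.

(A2) There are a constant $c$ and a quartic form $H(w)$ such that, for every $M\ge0$ and every linear form $\lambda(w)$, some polynomial

$$g=(\zeta-\hat\zeta(w))^\top\Sigma\,(\zeta-\hat\zeta(w))+H+M(s^4-cs^2|w|^2)+s^2\lambda+q\tag{2}$$

with $\Sigma\succ0$, $\deg\hat\zeta\le2$ and $q\in\mathcal E$ is available. Moreover, $g_4$ is generated by a biaffine function that is positive at every zero of $\omega$ in $(\mathcal X\times\mathcal Y)\setminus\{o\}$.

By (A1), we may change $q$ arbitrarily within $\mathcal E$. This changes the generator of $g_4$ only by a multiple of $\omega$.

**Proposition 2.** *If $\mathcal S(\mathcal X,\mathcal Y)$ is representable, then every product of patches has a dense open subset that contains no obstructed point.*

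The proof uses the known fact that singular points of a curve can prevent sum-of-squares certificates (see Gouveia and Netzer 2011).

*Proof.* Let $\Omega$ be as in Lemma 1, and suppose that $o\in\Omega$ is obstructed. Define

$$\sigma(w)=|w|^2+8s-7w_2-3,\qquad\Gamma=\{w\mid\sigma(w)=0,\ w_2=s^2\}.$$

The set $\{\sigma=0\}$ is a sphere. On the curve $\Gamma$ we have

$$w_3^2=(1-s)^3(s+3).\tag{3}$$

Hence $s$ ranges over $[-3,1]$ on $\Gamma$, and $\Gamma$ has a cusp at $(1,1,0)$.

*Step 1: a positive available polynomial.* Fix $N>0$ and put $C=1+\max_\Gamma|H|$. The polynomial $H+C+N(1-s)$ is positive on $\Gamma$. By compactness, for large $M$ the polynomial

$$f=H+C+N(1-s)+M(s^2-w_2)^2-Mcs^2\sigma$$

is positive on the whole sphere. It has the form $H+M(s^4-cs^2|w|^2)+s^2\lambda+q$ with $q\in\mathcal E$. Since $\sigma^2\in\mathcal E$, for every $L$ the polynomial

$$g=(\zeta-\hat\zeta)^\top\Sigma\,(\zeta-\hat\zeta)+f+L\sigma^2$$

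is available. Let $\beta_j$ generate $g_j$, with $\beta_4$ as in (A2). Increasing $L$ adds a positive multiple of $\omega$ to $\beta_4$.

The homogenization of $\sigma$ has no real zero at infinity. By compactness of real projective space, there is $L_0$ such that, for $L\ge L_0$, the polynomial $f+L\sigma^2$ is positive on $\mathbb R^3$ and has a positive definite quartic part. Then $g$ is positive everywhere, and $g_4$ is positive away from the origin.

*Step 2: a nonnegative objective.* For $t\ge0$, put $\beta^t=\sum_{j=0}^4t^{4-j}\beta_j$. For each $L\ge L_0$, homogeneity gives an $\epsilon>0$ with $\sum_jt^{4-j}g_j\ge\epsilon(t+\rho)^4$. This polynomial differs from $\beta^t/\theta$ by $O((t+\rho)^5)$. Therefore

$$\beta^t>0\quad\text{whenever }t+\rho\text{ is positive and sufficiently small.}\tag{4}$$

Let $\mathcal Z=\operatorname{cl}(\operatorname{ext}\mathcal X)\times\operatorname{cl}(\operatorname{ext}\mathcal Y)$. This compact set coincides with the product of patches near $o$. For $L=L_0$, property (4) with $t=0$ shows that $\beta_4>0$ on a punctured neighborhood of $o$ in $\mathcal Z$. On the compact complement of that neighborhood, $\beta_4$ is positive wherever $\omega$ vanishes. We can therefore fix $L\ge L_0$ such that $\beta_4>0$ on $\mathcal Z\setminus\{o\}$.

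For this $L$, property (4) covers a fixed neighborhood of $o$. Outside it, $\beta^t$ converges uniformly to $\beta_4$, which is bounded away from zero. Thus, for small $t>0$, the function $\beta^t$ is nonnegative on $\mathcal Z$, and hence on $\mathcal X\times\mathcal Y$.

*Step 3: passage to the limit.* By construction,

$$t^{-4}\beta^t(tw,t^2\zeta)\longrightarrow g(w,\zeta)\qquad(t\downarrow0).$$

Apply Lemma 1 to $\beta^t$. At the points $(tw,t^2\zeta)$, the factor $e^\delta$ tends to 1.

The germs at $o$ of the components of $h$ span a finite-dimensional space of analytic germs. Choose a basis $h_1,\dots,h_m$ adapted to the filtration by weighted order. If $h_i$ has order $j_i$, then $t^{-j_i}h_i(tw,t^2\zeta)$ converges to its lowest homogeneous part, and these limits are linearly independent polynomials. By Lemma 2, $g$ is a sum of squares of polynomials.

Substituting $\zeta=\hat\zeta(w)$ shows that $f+L\sigma^2$ is a sum of squares of polynomials, necessarily of degree at most 2.

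*Step 4: the cusp.* Restrict this identity to $\Gamma$ and divide by $N$. For every $N>0$, the function $1-s+(H+C)/N$ is then a sum of squares of quadratic polynomials on $\Gamma$. Let $N\to\infty$ and apply Lemma 2 to a basis of the quadratic polynomials restricted to $\Gamma$. We obtain

$$1-s=\sum_iq_i(w)^2\qquad\forall w\in\Gamma.$$

Every $q_i$ vanishes at the cusp. By (3), the distance of $w\in\Gamma$ from the cusp is $O(1-s)$. The right-hand side is therefore $O((1-s)^2)$ as $s\uparrow1$, a contradiction. □

### 3.2. The cubic term of a patch

A *normal chart* at a point $x^*$ of a $d$-dimensional patch consists of affine functions $u=(u_1,\dots,u_d)$ and $\varphi$ on $\mathbb R^{n_x}$ with three properties. The functions $u$ are local coordinates on the patch, centered at $x^*$. The function $\varphi$ is positive on $\mathcal X\setminus\{x^*\}$. On the patch,

$$\varphi=|u|^2+P(u)+O(|u|^4)$$

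for a cubic form $P$, which we call the *cubic term*.

We use the classical theorem of Maschke, Pick and Berwald (see Nomizu and Sasaki 1994): *the graph of an analytic function with positive definite Hessian on a connected open subset of $\mathbb R^d$, $d\ge2$, lies on a quadric if and only if its cubic Taylor term is divisible by its quadratic Taylor term at every point.*

**Lemma 3.** *Normal charts exist at a dense set of points of every patch of dimension $d\ge1$. Let $d\ge2$. On a quadric patch, every cubic term is divisible by $|u|^2$. On any other patch, a dense set of points has a normal chart whose cubic term is not divisible by $|u|^2$.*

*Proof.* Let $\bar x$ be a point of the patch and $O$ a small open neighborhood of it. Since $\bar x$ is extreme, some ball contains $\operatorname{conv}(\mathcal X\setminus O)$ but not $\bar x$. A point $x_0\in\mathcal X$ farthest from the center $z$ of this ball is extreme and lies in $O$, hence in the patch. The affine function $\varphi(x)=(x_0-z)^\top(x_0-x)$ is at least $|x-x_0|^2/2$ on $\mathcal X$. In affine local coordinates $u$ on the patch, it therefore has a positive definite Hessian near $x_0$.

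For a point $x^*$ of the patch near $x_0$, subtract from $\varphi$ its first-order Taylor polynomial in $u$ at $x^*$. The result is positive at all other nearby extreme points by strict convexity, and at the remaining extreme points by continuity. It is thus positive on $\mathcal X\setminus\{x^*\}$. An affine change of $u$ gives a normal chart. Hence normal charts exist throughout a connected neighborhood $U$ of $x_0$ in the patch.

On a quadric patch, any normal chart gives affine coordinates $(u,\varphi)$ on the affine hull. Divisibility then follows from the theorem quoted above.

Conversely, suppose that all normal charts at points of $U$ have divisible cubic terms. Let $\chi$ be any affine function. At a point of $U$, subtract an affine function of $u$ so that $\chi=\chi_2(u)+O(|u|^3)$ with $\chi_2$ a quadratic form. Replacing $u_1$ by $u_1+\chi$ gives a normal chart with cubic term $P-2u_1\chi_2$. Hence $\chi_2$ is a multiple of $|u|^2$.

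In fixed coordinates on $U$, this says that $\nabla^2\chi=\mu(u)\nabla^2\varphi$ for a scalar function $\mu$. Symmetry of third derivatives gives $\partial_k\mu\,\partial_{ij}\varphi=\partial_i\mu\,\partial_{kj}\varphi$. Distinct rows of $\nabla^2\varphi$ are linearly independent, so $\mu$ is constant. Thus every $\chi$ is an affine function of $(u,\varphi)$ on $U$, and $U$ lies in an affine subspace of dimension $d+1$. By the quoted theorem and analytic continuation, the patch is quadric. □

The next two lemmas concern real cubic forms only.

**Lemma 4.** *Let $P$ be a cubic form on $\mathbb R^d$, $d\ge11$, that is not divisible by $|u|^2$. On some three-dimensional subspace with orthonormal coordinates $w$,*

$$P=\kappa\,w_1|w|^2-\mu\,w_1^3,\qquad\text{where }\kappa\in\mathbb R\text{ and }\mu>0.$$

*Proof.* Put $A(e)=\tfrac12\nabla^2P(e)$, which is linear in $e$. Then

$$P(se+y)=P(e)s^3+s^2\nabla P(e)^\top y+s\,y^\top A(e)y+P(y).$$

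There is a unit vector $e$ for which $B=A(e)-P(e)I$ is nonsingular. Otherwise the rational function $P(e)/|e|^2$ would be a root of the monic polynomial $\det(tI-A(e))$ over $\mathbb R[e]$. It would then be a polynomial by the rational root theorem, contrary to the assumption.

Replacing $e$ by $-e$ if necessary, we may assume that $B$ has at least six positive eigenvalues. Restrict the quadratic form $B$ to a subspace of dimension $d-2$ orthogonal to $e$ and $\nabla P(e)$. Its eigenvalues $\mu_1\ge\dots\ge\mu_{d-2}$ satisfy $\mu:=\mu_4>0$ by interlacing. In each of the planes spanned by eigenvectors $(1,7)$, $(2,6)$ and $(3,5)$, choose a unit vector on which the form equals $\mu$. Together with eigenvector 4, these vectors span a four-dimensional space on which $y^\top By=\mu|y|^2$.

Every real cubic form in four variables vanishes on a real two-dimensional subspace. For a smooth cubic surface, this holds because complex conjugation fixes one of its 27 lines. The general case follows by compactness of the Grassmannian. For $y$ in such a subspace,

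$$P(se+y)=P(e)s^3+(P(e)+\mu)\,s|y|^2.$$

This is the claimed form, with $\kappa=P(e)+\mu$. □

We call a cubic form $P$ *rich* if it vanishes on a three-dimensional subspace $E$, and the restrictions to $E$ of its partial derivatives span all quadratic forms on $E$. A rich form is not divisible by $|u|^2$, since these restrictions would otherwise be multiples of $|u|^2$.

**Lemma 5.** *A real cubic form that is not rich vanishes on a subspace of codimension at most 30.*

*Proof.* Write $P(u)=T(u,u,u)$, with $T$ symmetric and trilinear on $\mathbb R^d$. We may assume that $d>30$. Let $\mathcal I$ be the set of triples $e=(e_1,e_2,e_3)$ on whose span $P$ vanishes. It is defined by ten homogeneous cubic equations in $\mathbb R^{3d}$. By the Borsuk-Ulam theorem, it meets every 11-dimensional subspace in a nonzero point. Hence $\dim\mathcal I\ge3d-10$.

For each $e\in\mathcal I$, the six linear functionals $T(e_i,e_j,\cdot)$, $i\le j$, are linearly dependent. Otherwise the $e_i$ would be independent and their span would show that $P$ is rich. Thus $\mathcal I$ is covered by the zero sets of the quadratic maps

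$$F_C(e)=\sum_{i,j}C_{ij}\,T(e_i,e_j,\cdot),$$

where $C$ ranges over the five-dimensional sphere of symmetric $3\times3$ matrices of norm 1. For some $C$, this zero set therefore contains a smooth manifold of codimension at most 15.

Fix a point of that manifold. Let $W$ be the tangent space and $J$ the derivative of $F_C$ at this point. Since $J$ vanishes on $W$, its rank is at most 15. Differentiating $F_C=0$ twice along curves in the manifold shows that $F_C(W)\subseteq\operatorname{im}J$.

Choose $a\in\mathbb R^3$ with $a^\top Ca\ne0$. The vectors $u$ with $(a_1u,a_2u,a_3u)\in W$ form a subspace of codimension at most 15, and they satisfy $T(u,u,\cdot)\in\operatorname{im}J$. If $u$ is also annihilated by all functionals in $\operatorname{im}J$, then $P(u)=0$. This imposes at most 15 further linear conditions. □

**Remark 2.** We use two changes of coordinates. For $\nu\ne0$, replacing $(u,\varphi)$ by $(\nu u,\nu^2\varphi)$ replaces $P$ by $P/\nu$. For a linear form $\ell$, put $\theta_x=1-\ell(u)$ and replace $(u,\varphi)$ by $(u/\theta_x,\varphi/\theta_x)$. This replaces $P$ by $P-\ell(u)|u|^2$.

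Suppose that such changes are made for $\mathcal X$ and for a normal chart $(v,\psi)$ of $\mathcal Y$, and put $\theta=\theta_x\theta_y$. Then every product of one of $1,u_i,\varphi$ with one of $1,v_j,\psi$ has the form $\beta/\theta$ with $\beta$ biaffine. Below we specify $\beta$ by this local expression.

## 4. Feasible sets with exact reformulations

### 4.1. One of two curved sets must be quadric

**Theorem 1.** *If each of $\mathcal X$ and $\mathcal Y$ has a patch of dimension at least 11 that is not quadric, then (BO) has no exact conic reformulation.*

*Proof.* By Lemmas 3 and 4 and Remark 2, a dense set of points $o=(x^*,y^*)$ in the product of the two patches has coordinates in which

$$\varphi=|u|^2+P(u)+O(|u|^4),\qquad\psi=|v|^2+R(v)+O(|v|^4),$$

where $P(w,0)=s^3$ and $R(w,0)=-s^3$ for $w\in\mathbb R^3$. By Proposition 2, it suffices to show that each such point is obstructed.

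Split $u=(\bar u,u')$ and $v=(\bar v,v')$ after the third coordinate, and set

$$w=\bar u,\qquad\eta=\bar v-\bar u,\qquad\zeta=(\eta,u',v').$$

Let $a(w)=\nabla_{u'}P(w,0)$ and $b(w)=\nabla_{v'}R(w,0)$, which are quadratic maps. Grouping terms by weighted degree gives

$$\begin{aligned}
\varphi&=|w|^2+s^3+\big[\,|u'|^2+a^\top u'+\varphi_4(w)\big]+O(\rho^5),\\
\psi&=|w|^2+\big[2w^\top\eta-s^3\big]+\big[\,|\eta|^2-3s^2\eta_1+|v'|^2+b^\top v'+\psi_4(w)\big]+O(\rho^5),
\end{aligned}$$

with quartic forms $\varphi_4$ and $\psi_4$. The functions $1$, $\bar u_i$, $\bar u_i\bar v_j$, $\bar u_i\psi$ and $\omega=\varphi\psi$ generate the spanning elements of $\mathcal E$. This proves (A1). The function $\omega$ vanishes exactly when $x=x^*$ or $y=y^*$.

Put $\xi=\eta-\tfrac32s^2e_1$, where $e_1=(1,0,0)$. In

$$D=\varphi+\psi-2\bar u^\top\bar v,$$

the terms of weighted degrees 2 and 3 cancel. Hence $D$ generates

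$$D_4=|\xi|^2+|u'+a/2|^2+|v'+b/2|^2+H(w)$$

for a fixed quartic form $H$. The expansions also give the following generators, for $j=2,3$.

| Biaffine function | Generated polynomial | Weighted degree |
|---|---|---|
| $\bar u^\top\bar v-\varphi$ | $w^\top\xi+\tfrac12s^3$ | 3 |
| $u_jv_1-u_1v_j$ | $w_j\xi_1-s\xi_j+\tfrac32s^2w_j$ | 3 |
| $u_1\psi-v_1\varphi$ | $(2sw-\lvert w\rvert^2e_1)^\top\xi+s^4-\tfrac32s^2\lvert w\rvert^2$ | 4 |

Given $M$ and $\lambda$, add to $D_4$ the last polynomial multiplied by $M$, and a suitable combination of the polynomials of degree 3. This yields the available polynomial

$$g=D_4+K(w)^\top\xi+M\big(s^4-\tfrac32s^2|w|^2\big)+s^2\lambda(w),$$

where

$$K(w)=M(2sw-|w|^2e_1)+\alpha w+Sw$$

for a scalar $\alpha$ and a skew-symmetric matrix $S$. Completing the square in $\xi$ leaves the extra term $-|K|^2/4$. Direct expansion gives

$$|K|^2=M^2|w|^4+2M|w|^2\big(\alpha s-(Sw)_1\big)+|\alpha w+Sw|^2\in\mathcal E.$$

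Thus $g$ has the form (2) with $c=3/2$ and $\Sigma=I$.

Its part of degree 4 is generated by $D+M(u_1\psi-v_1\varphi)$. At $x=x^*$, this biaffine function is a positive multiple of the supporting function of the normal chart of $\mathcal Y$. At $y=y^*$, the same holds for $\mathcal X$. It is therefore positive at every zero of $\omega$ other than $o$. This proves (A2). □

**Corollary 1.** *Let $\mathcal X$ and $\mathcal Y$ be full-dimensional, with analytic boundaries and $n_x,n_y\ge12$. If (BO) has an exact conic reformulation, then $\mathcal X$ or $\mathcal Y$ is an ellipsoid. Moreover, $\mathcal S(\mathcal X,\mathcal X)$ is representable if and only if $\mathcal X$ is an ellipsoid.*

*Proof.* A compact analytic boundary contains no line segment, so it is a patch. By Theorem 1, one of the two boundaries lies on a quadric $\{q=0\}$. We may assume that $q$ is negative at some interior point of that body. On every line through this point, $q$ has a root on each side. Hence the quadratic part of $q$ is positive definite, and the body is the ellipsoid $\{q\le0\}$.

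Conversely, Hildebrand (2011) proves that the cone of linear maps sending one Lorentz cone into another is semidefinite representable. For two ellipsoids, this cone is linearly isomorphic to $\mathcal N$, and Proposition 1 applies. □

### 4.2. The partners of an ellipsoid

Theorem 1 leaves the case in which one patch is quadric. The other patch is then strongly restricted as well.

**Lemma 6.** *Suppose that $x^*$ has a normal chart with a rich cubic term, and that $y^*$ has a normal chart on a quadric patch of dimension at least 5. Then $(x^*,y^*)$ is obstructed.*

*Proof.* We keep the notation of the proof of Theorem 1. After a rotation, $P(w,0)=0$, and the components of $a(w)$ span all quadratic forms in $w$. By Lemma 3 and Remark 2, we may take $R=0$. Condition (A1) holds as before. The function $D$ now generates

$$D_4=|\eta|^2+|u'|^2+|v'|^2+a^\top u'+\varphi_4+\psi_4.$$

The polynomials $u'_iv'_j$ and $u'_iw_j$ are generated by $u'_iv'_j$ and $u'_i\bar v_j$.

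Choose vectors $k_j$ with $k_j^\top a(w)=sw_j$ for $j=1,2,3$. Given $M\ge0$ and $\lambda$, put

$$\Lambda=\big(I+4M(k_2k_2^\top+k_3k_3^\top)\big)^{-1}\succ0.$$

The matrix $I-\Lambda$ is positive semidefinite and has rank at most 2. Since $v'$ has at least two components, we can write $I-\Lambda=A^\top A$, where $Au'$ has the dimension of $v'$. The polynomial

$$\begin{aligned}
g&=D_4-2v'^\top Au'-2\lambda\,k_1^\top\Lambda u'\\
&=|\eta|^2+|v'-Au'|^2+u'^\top\Lambda u'+(a-2\lambda\Lambda k_1)^\top u'+\varphi_4+\psi_4
\end{aligned}$$

is available. It is a strictly convex quadratic function of $\zeta$, whose minimizer has degree at most 2 in $w$. Its minimum over $\zeta$ is

$$\varphi_4+\psi_4-\tfrac14|a|^2-Ms^2(w_2^2+w_3^2)+s^2\lambda-\lambda^2\,k_1^\top\Lambda k_1.$$

Since $-s^2(w_2^2+w_3^2)=s^4-s^2|w|^2$, the polynomial $g$ has the form (2) with $c=1$ and $H=\varphi_4+\psi_4-|a|^2/4$. Its part of degree 4 is generated by $D-2v'^\top Au'$, which agrees with $D$ when $x=x^*$ or $y=y^*$. This proves (A2). □

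**Theorem 2.** *Suppose that $\mathcal Y$ has a patch of dimension at least 11.*

*(a) If (BO) has an exact conic reformulation, then every patch of $\mathcal X$ has a dense open subset on which every cubic term vanishes on a subspace of codimension at most 30.*

*(b) Suppose that, within some open box, $\mathcal X$ is given by $\sum_if_i(x_i)\le0$, and that equality holds at a point of the box with nonzero gradient. If the functions $f_i$ are analytic with $f_i''>0$, and at least 14 of them are not quadratic, then (BO) has no exact conic reformulation.*

*Proof.* (a) Suppose first that the patch of $\mathcal Y$ is not quadric. By Theorem 1, a patch of $\mathcal X$ has dimension at most 10 or is quadric. In the first case the claim is trivial. In the second, each cubic term vanishes on a hyperplane by Lemma 3.

If the patch of $\mathcal Y$ is quadric, project the dense open set of Proposition 2 to the patch of $\mathcal X$. By Lemmas 3 and 6, no cubic term at a point of this projection is rich. Lemma 5 gives the claim.

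(b) Near the given point, the boundary is a strictly convex patch of dimension $n_x-1$. At a dense set of its points $x^*$, at least 14 of the numbers $f_i'''(x_i^*)$ are nonzero. We construct a normal chart with a rich cubic term at each such point.

Put $z=x-x^*$ and $\varphi=-\sum_if_i'(x_i^*)z_i$. Strict convexity of the $f_i$ makes $\varphi$ positive on $\mathcal X\setminus\{x^*\}$ near $x^*$, and convexity of $\mathcal X$ extends this to all of $\mathcal X\setminus\{x^*\}$. On the patch,

$$\varphi=\tfrac12\sum_if_i''(x_i^*)z_i^2+\tfrac16\sum_if_i'''(x_i^*)z_i^3+O(|z|^4).$$

Use the first sum as the squared norm, and let $u$ be the orthogonal projection of $z$ onto the tangent hyperplane. Since $z-u=O(|u|^2)$, this is a normal chart. Its cubic term is the second sum, restricted to the tangent hyperplane.

Keep 14 coordinates with nonzero cubic coefficients and set the others to zero. After scaling, write these coordinates in pairs as $m_j\pm r_j$. The cubic becomes

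$$\sum_{j=1}^7(6m_jr_j^2+2m_j^3),$$

subject to at most one linear equation. If that equation involves some $r_j$, say $r_7$, solve it for $r_7$ and set $m_7=0$. Otherwise, after renumbering, solve it for $m_7$ and set $r_7=0$. If there is no equation, set both to zero. In each case we obtain

$$6\sum_{j=1}^6m_jr_j^2+(\text{a cubic form in }m)$$

in twelve free variables. This form vanishes on the subspace

$$m=0,\qquad r=(w_1,\ w_2,\ w_3,\ w_1+w_2,\ w_1+w_3,\ w_2+w_3).$$

On that subspace, its derivatives with respect to $m$ span all quadratic forms in $w$. Hence the cubic term is rich.

In particular, the patch of $\mathcal X$ is not quadric. If the patch of $\mathcal Y$ is not quadric either, Theorem 1 applies. Otherwise, obstructed points are dense by Lemma 6, and Proposition 2 applies. □

**Corollary 2.** *Let $\mathcal X$ and $\mathcal Y$ be the unit balls of the $\ell_p$-norm and the $\ell_q$-norm, where $p,q\in[1,\infty]$ and $n_x,n_y\ge14$. Then (BO) has an exact conic reformulation if and only if $p\in\{1,\infty\}$, $q\in\{1,\infty\}$, or $p=q=2$.*

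*Proof.* All these balls are representable. So is the convex hull of finitely many compact representable sets (Ben-Tal and Nemirovski 2001), which settles the cases with a polytope. The case $p=q=2$ is Hildebrand's theorem. In every other case, we may assume that $1<p,q<\infty$ and $p\ne2$. Theorem 2(b) then applies in the positive orthant. □

**Example 1.** Zhen et al. (2022, §5.2) use a polytope intersected with the constraint $\log\sum_i\exp(x_i)\le\gamma$. Suppose that $n_x\ge14$ and that this constraint is active at an interior point of the polytope. With a polytope as its partner, this set has an exact conic reformulation. By Theorem 2(b), it has none with any partner that has a patch of dimension at least 11, such as a Euclidean ball in $\mathbb R^{12}$. □

### 4.3. Two characterizations of polytopes

The results of this subsection hold in every dimension. Let

$$\mathcal Y_0=\operatorname{conv}\{(1,z)(1,z)^\top\mid z\in\mathbb R^4,\ |z|=1\}=\{Y\succeq0\mid Y_{00}=1,\ \operatorname{tr}Y=2\}.$$

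The equality is the well-known exactness of the semidefinite relaxation of the trust-region problem.

**Theorem 3.** *For a nonempty compact convex set $\mathcal X$, the following statements are equivalent.*

*(a) $\mathcal X$ is a polytope.*

*(b) $\mathcal S(\mathcal X,\mathcal Y)$ is representable for every compact representable $\mathcal Y$.*

*(c) $\mathcal S(\mathcal X,\mathcal Y_0)$ is representable.*

*Proof.* Vertex enumeration shows that (a) implies (b), and (b) implies (c). Suppose that (c) holds and that $\mathcal X$ is not a polytope. Then $\operatorname{ext}\mathcal X$ is infinite and definable, so it contains a patch of positive dimension. The set $\operatorname{ext}\mathcal Y_0$ is a patch parametrized by the unit sphere. We show that $(x^*,y^*)$ is obstructed whenever $x^*$ has a normal chart. By Lemma 3, this contradicts Proposition 2.

After a rotation, $y^*$ corresponds to $z=(0,0,0,1)$. Put

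$$w=\frac{(z_1,z_2,z_3)}{1+z_4},\qquad\theta=\frac{(1+z_4)^2}{4}.$$

Then $|w|^2=(1-z_4)/(1+z_4)$. The affine functions on $\mathcal Y_0$, divided by $\theta$, are therefore exactly the elements of $\mathcal E$. Thus (A1) holds with $\omega=(1-z_4)^2/4$, which vanishes only when $y=y^*$.

Write the normal chart at $x^*$ as $u=(s+\eta,u')$, with $\eta$ scalar, and put $\zeta=(\eta,u')$. Let $P(s,0)=\alpha s^3$. Then $\varphi=s^2+(2s\eta+\alpha s^3)+O(\rho^4)$. In

$$D=\varphi-2su_1+s^2-\alpha s\varphi,$$

the terms of weighted degrees 2 and 3 cancel. The part of degree 4 has the form $|\zeta-\hat\zeta(w)|^2+H(w)$. The functions $s^2\varphi$ and $\lambda(w)\varphi$ generate $s^4$ and $s^2\lambda$. This gives (2) with $c=0$. Its part of degree 4 is generated by $D+Ms^2\varphi$, which equals $\varphi$ at $y=y^*$. Hence (A2) holds. □

If only second-order cones are allowed, the exception for ellipsoids disappears.

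**Proposition 3.** *The set $\mathcal S(\mathcal X,\mathcal Y)$ is second-order cone representable if and only if both $\mathcal X$ and $\mathcal Y$ are, and one of them is a polytope.*

*Proof.* Sufficiency follows from vertex enumeration. For necessity, both sets are projections of $\mathcal S(\mathcal X,\mathcal Y)$, and the dual cone $\mathcal N$ is second-order cone representable as well.

We use the following theorem of Averkov (2019), which builds on Fawzi (2019). A closed convex cone of polynomials that are nonnegative on a set is not second-order cone representable if that set has arbitrarily large finite subsets with this property: for any two points of the subset, some member of the cone vanishes at both and is positive at the others.

Suppose that neither set is a polytope. Then there are infinite sequences of distinct exposed points $x_i$ and $y_i$, with nonnegative exposing functions $\varphi_i$ and $\psi_i$. The product $\varphi_i(x)\psi_j(y)$ vanishes at $(x_k,y_k)$ exactly when $k\in\{i,j\}$. This contradicts the theorem. □

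## 5. Conclusion and future research

Exact conic reformulations of (BO) place strong restrictions on the feasible sets. For two bodies with analytic boundaries and dimensions at least 12, neither of them an ellipsoid, every finite relaxation based on semidefinite and exponential cones has a gap for some objective. This holds however the relaxation is derived, whether from liftings, products of constraints, or decision rules. The results concern one formulation for all objectives. They do not exclude formulations adapted to a given $Q$, such as the one in Zhen et al. (2022, Appendix A).

The classification is not complete in two respects. First, we do not claim that the thresholds 11, 14 and 30 are sharp, and Theorems 1 and 2 do not decide pairs whose patches have smaller dimension. Second, our necessary conditions are not shown to be sufficient in general. The simplest undecided smooth case is a Euclidean ball paired with a representable body of revolution that is not an ellipsoid. A positive answer there would give a new class of exactly reformulable bilinear problems.
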